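# Coverage accuracy and threshold choice for confidence bands of tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A confidence band for the tail dependence function can be obtained by bootstrapping the tail empirical distribution function based on $m$ upper order statistics [L. Peng, Y. Qi, Bootstrap approximation of tail dependence function, J. Multivariate Anal. 99 (2008) 1807–1824]. The coverage error of this band and the choice of $m$ were left open. We treat both questions for bands over an arc, or over a box in any dimension, away from the boundary of the orthant. We assume a smooth positive limiting density and a differentiable second order condition with rate function $A$. If $m$ undersmooths and exceeds every power of $\log n$, the coverage probability at level $\alpha$ is $\alpha+\kappa m^{-1/4}-\gamma mA^2(m/n)$ up to smaller terms, where $\kappa>0$ and $\gamma\ge0$ are identified. If moreover $A$ is asymptotically a power with unknown exponent and the leading bias does not vanish on the index set, we give two data-driven thresholds. The first makes the two error terms cancel. The second yields a band with the correct limiting coverage and, asymptotically, the width of the oracle band around the tail empirical distribution function.

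*AMS 2000 subject classifications:* 62G32; 62G09; 62G15

*Keywords:* Bessel process; Bootstrap; Confidence band; Coverage error; Sample fraction; Tail empirical process

## 1. Introduction

Let $(X_{i1},\dots,X_{id})$, $1\le i\le n$, be independent observations from a distribution $F$ on $\mathbf R^d$, $d\ge2$, whose margins $F_1,\dots,F_d$ are continuous. The joint behaviour of the extremes is described by the tail dependence function

$$l(x)=\lim_{t\downarrow0}L_t(x),\qquad L_t(x)=t^{-1}P\{1-F_j(X_{1j})\le tx_j\text{ for some }j\},\tag{1.1}$$

which is homogeneous of order one. With $F_n$ and $F_{nj}$ the empirical distribution functions, its usual estimator is

$$\hat l_{n,m}(x)=\frac nm\Big\{1-F_n\Big(F_{n1}^-\big(1-\tfrac mnx_1\big),\dots,F_{nd}^-\big(1-\tfrac mnx_d\big)\Big)\Big\}.\tag{1.2}$$

Its Gaussian limit was found by Huang [15]; see Einmahl et al. [11] for general $d$. Drees and Huang [10] determined the best rate of estimation, and Fougères et al. [13] studied bias correction.

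For a compact set $K$ write $\|f\|=\sup_K|f|$. Let $\hat l^*_{n,m}$ be computed from an ordinary bootstrap sample of size $n$, and let $P^*$ denote probability given the data. Put

$$T_n=\sqrt m\,\|\hat l_{n,m}-l\|,\qquad T_n^*=\sqrt m\,\|\hat l^*_{n,m}-\hat l_{n,m}\|.$$

With $v_\alpha^*$ the $\alpha$ quantile of $T_n^*$ under $P^*$, Peng and Qi [18] proposed, for $d=2$, the band

$$I_\alpha=\hat l_{n,m}\pm v^*_\alpha/\sqrt m.\tag{1.3}$$

By the mapping approach of Chen and Lo [6], they coupled the bootstrap process to an independent copy of the original one, with error $m^{-1/10}(\log n)^{3/5}$ plus a bias term. This proves consistency. It gives no rate for the coverage probability, because no rate was available for the law of $T_n$. They also left open how $m$ should be chosen.

Since then, Bücher and Dette [5] have proved the consistency of multiplier bootstraps under weaker smoothness. Bücher et al. [4] have obtained finite sample linearizations of (1.2) and bootstrap results in high dimensions. For maxima of linear statistics, Chernozhukov et al. [8] give Gaussian approximations at nearly the square root rate. These results do not determine the coverage error of (1.3). Linearization discards a remainder of order $m^{-1/4}$, up to logarithms, and the leading error turns out to come from that remainder.

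In this paper we expand the bootstrap distribution and the coverage probability, under the smoothness conditions of Section 2. Resampling moves the marginal thresholds by about $m^{-1/2}$, and below this scale the increments of the bootstrap process have three times the correct variance. This raises the supremum by a multiple of $m^{-1/4}$ and makes the band conservative. The bias acts in the opposite direction. We then choose $m$ from the data, first for coverage accuracy and then for width.

Errors of order $n^{-1/4}$ are familiar from the bootstrap of a sample quantile (Singh [19]), where the leading error is random, and smoothing has been recommended for ROC curves (Bertail et al. [3]). In our setting the random part averages out and a deterministic term remains. Its constant involves the Bessel process, which enters as in the discretization problem of Asmussen et al. [1]. Choosing the sample fraction by coverage error was considered for the tail index by Cheng and Peng [7].

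Section 2 contains the results and Section 3 an example. The theorems are proved in Section 4, and the supporting lemmas in the Appendix.

## 2. Main results

A *face* is a set $\{x: x_j>0\text{ for }j\in J,\ x_j=0\text{ otherwise}\}$ with $J\ne\emptyset$. We assume that

$$l\text{ is }C^{d+1}\text{ on every face},\qquad(-1)^{d+1}\frac{\partial^dl}{\partial x_1\cdots\partial x_d}>0\ \text{ on }(0,\infty)^d.\tag{2.1}$$

For $d=2$ this means that the spectral measure has a positive $C^1$ density in the interior. We also assume that, for a positive function $A(t)\to0$ which is regularly varying at zero with index $\rho\ge0$,

$$\frac{L_t-l}{A(t)}\to c\quad\text{in }C^d\text{ on compact subsets of every face, as }t\downarrow0.\tag{2.2}$$

The sequence $m=m(n)$ is required to satisfy

$$\frac{\log m}{\log\log n}\to\infty,\qquad\frac mn\to0,\qquad\sqrt m\,A\Big(\frac mn\Big)\to0.\tag{2.3}$$

The index set is a product of monotone curves. Partition $\{1,\dots,d\}$ into nonempty groups $S_1,\dots,S_r$, and write $i(j)=i$ for $j\in S_i$. Let $\varphi_1,\dots,\varphi_d$ be positive $C^2$ functions with nonvanishing derivatives $\dot\varphi_j$ on a neighbourhood of $[0,1]$, and let

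$$K=\varphi([0,1]^r),\qquad\varphi(s)=\big(\varphi_j(s_{i(j)})\big)_{j\le d}.\tag{2.4}$$

The case $r=1$ includes the arc $\{(\cos\theta,\sin\theta):\theta_1\le\theta\le\theta_2\}$, $0<\theta_1<\theta_2<\pi/2$, used in [18]. The case $r=d$ gives the boxes in $(0,\infty)^d$. By homogeneity, a band on $K$ extends to the cone generated by $K$.

Let $W$ be the centred Gaussian process with covariance $l(x)+l(y)-l(x\vee y)$, and let $W_j$ be its restriction to the $j$th axis. With $l_j=\partial l/\partial x_j$, put

$$\xi(x)=(W_j(x_j))_{j\le d},\qquad B(x)=W(x)-\sum_jl_j(x)W_j(x_j),\qquad G(v)=P(\|B\|\le v).$$

Next we define the constants. Let $\beta_j$ be two-sided standard Brownian motions, and let $R(u)$ and $R(-u)$, $u\ge0$, be three-dimensional Bessel processes started at zero, all independent. For vectors $\sigma$ and $h$ of the same length, with $\sigma_j>0$ and Euclidean norm $|\sigma|$, set

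$$\Lambda_0(\sigma,h)=E\sup_{u\in\mathbf R}\Big[\sum_j\sigma_j\{\beta_j(u+h_j)-\beta_j(u)\}-|\sigma|R(u)\Big].$$

For $s\in[0,1]^r$ and $y\in\mathbf R^d$ define

$$\Lambda(s,y)=\sum_{i=1}^r\Lambda_0\big((\sigma_j)_{j\in S_i},(y_j/\dot\varphi_j)_{j\in S_i}\big),\qquad\sigma_j^2=|\dot\varphi_j|\,l_j(1-l_j),\tag{2.5}$$

where $\dot\varphi_j$ is evaluated at $s_{i(j)}$ and $l_j$ at $\varphi(s)$. For a box, scaling reduces this to $\Lambda_0(1,1)\sum_j\{l_j(1-l_j)|y_j|\}^{1/2}$. Let $s^*$ be the maximizer of $|B\circ\varphi|$, and define $\kappa$ and $\gamma$ by

$$\kappa(v)\,dv=E\big\{\Lambda\big(s^*,\xi(\varphi(s^*))\big);\ \|B\|\in dv\big\},\qquad\gamma(v)=-\frac12\frac{\partial^2}{\partial u^2}P(\|B+uc\|\le v)\Big|_{u=0}.\tag{2.6}$$

We shall see that $s^*$ is almost surely unique, and that $G'$ and $\kappa$ are continuous and strictly positive on $(0,\infty)$. So is $\gamma$, unless $\|c\|=0$. Fix $\alpha\in(0,1)$ and let $v_\alpha=G^{-1}(\alpha)$.

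**Theorem 2.1.** *Assume (2.1)–(2.4). For every compact $V\subset(0,\infty)$ and all $\theta,q>0$,*

$$P\Big(\sup_{v\in V}\big|m^{1/4}\{P^*(T_n^*\le v)-G(v)\}+\kappa(v)\big|>\theta\Big)=O(m^{-q}).$$

**Theorem 2.2.** *Assume (2.1)–(2.4). For some $\theta_0>0$, uniformly on compact subsets of $(0,\infty)$,*

$$P(T_n\le v)=G(v)-\{\gamma(v)+o(1)\}\,mA^2(m/n)+O(m^{-1/4-\theta_0}).\tag{2.7}$$

*Moreover,*

$$P(l\in I_\alpha\text{ on }K)=\alpha+\{\kappa(v_\alpha)+o(1)\}\,m^{-1/4}-\{\gamma(v_\alpha)+o(1)\}\,mA^2(m/n).\tag{2.8}$$

**Remark.** If $m^{5/4}A^2(m/n)\to0$, the bootstrap error $\Delta_n(v)=P^*(T^*_n\le v)-P(T_n\le v)$ studied in [18] satisfies $m^{1/4}\Delta_n(v)\to-\kappa(v)$ in probability. Its exact order is therefore $m^{-1/4}$, and the bootstrap is less accurate than the Gaussian limit. We do not claim that the last term of (2.7) is sharp.

Suppose now that $\rho>0$ and $\|c\|>0$, and put

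$$\rho_0=\frac{8\rho}{5+8\rho},\qquad\rho_1=\frac{\rho}{1+2\rho},\qquad m_0(n)=\min\{m:\gamma(v_\alpha)m^{5/4}A^2(m/n)\ge\kappa(v_\alpha)\}.$$

Then $m_0$ is regularly varying with index $\rho_0$. By (2.8), among sequences satisfying (2.3), the coverage error is $o(m_0^{-1/4})$ if and only if $m/m_0\to1$. The band eventually overcovers if $\limsup m/m_0<1$, and undercovers if $\liminf m/m_0>1$.

The following rule finds $m_0$ without estimating $\kappa$, $\gamma$ or any derivative. Step 1 is Lepski's method [17]. Step 3 is the extrapolation of Danielsson et al. [9], which builds on Hall [14]. Put

$$n_0=\lfloor n/\log n\rfloor,\quad n_1=\lfloor n^{2/3}\rfloor,\quad n_2=\lfloor n^{1/3}\rfloor,$$

and set aside $n_0$ observations as a pilot sample. Call an integer $k$ *admissible* for a sample of size $\bar n$ if $\exp(\sqrt{\log n})\le k\le\bar n/\log n$.

1. From the pilot sample compute $\tilde l=\hat l_{n_0,\tilde m}$. Here $\tilde m$ is the largest admissible integer such that $\|\hat l_{n_0,k}-\hat l_{n_0,k'}\|\le2k^{-1/2}\log n$ for all admissible $k\le k'\le\tilde m$.
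2. For $i=1,2$, cut the pilot sample into $\lfloor n_0/n_i\rfloor$ blocks of size $n_i$. Let $\hat\pi_i(k)$ be the fraction of blocks whose band (1.3), with $m=k$, contains $\tilde l$ on $K$. Let $\hat m_i$ be the first admissible $k$ with $\hat\pi_i(k)<\alpha$, or the last admissible $k$ if there is none.
3. Let $\hat m$ be the integer nearest to $\hat m_1^2/\hat m_2$ among those admissible for $n-n_0$.

**Theorem 2.3.** *Assume (2.1), (2.2), (2.4), $\rho>0$ and $\|c\|>0$. Compute the band (1.3) from the remaining $n-n_0$ observations with $m=\hat m$. Its coverage probability is $\alpha+O(n^{-\rho_0/4+\theta})$ for every $\theta>0$. If in addition $A(t)/t^\rho$ has a positive finite limit, then $\hat m/m_0(n)\to1$ in probability, and the coverage probability is $\alpha+o(m_0(n)^{-1/4})$.*

One may prefer the narrowest band. Let $u_n(k)$ be the true $\alpha$ quantile of $\|\hat l_{n,k}-l\|$, and let $u_n$ be its minimum over admissible $k$. This is the half-width that an oracle knowing $F$ would use. For $i=1,2$, take the empirical $\alpha$ quantile of $\|\hat l_{n_i,k}-\tilde l\|$ over the blocks of Step 2. Let $\hat u_i$ be its minimum over admissible $k$, attained at $\hat k_i$. Put $\hat u=\hat u_1^2/\hat u_2$, and let $\hat k$ be the integer admissible for $n-n_0$ that is nearest to $\hat k_1(\hat u_2/\hat u_1)^2$.

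**Theorem 2.4.** *Assume (2.1), (2.2), (2.4), $\rho>0$, $\|c\|>0$, and that $A(t)/t^\rho$ has a positive finite limit. Then $n^{\rho_1}u_n$ has a positive finite limit and $\hat u/u_n\to1$ in probability. With the estimator computed from the remaining observations,*

$$P(\|\hat l_{n-n_0,\hat k}-l\|\le\hat u)\to\alpha.$$

## 3. An example

Let $F$ have the extreme value copula $\exp\{-l(-\log u_1,\dots,-\log u_d)\}$, where $l$ satisfies (2.1) and is $C^\infty$ on every face. The logistic model $l(x)=(\sum_jx_j^p)^{1/p}$, $1<p<\infty$, is of this kind. Expanding in $t$ gives (2.2) with

$$A(t)=t,\qquad c(x)=\tfrac12\Big\{\sum_jx_j^2l_j(x)-l^2(x)\Big\}.$$

Euler's identity gives $\sum_jx_j^2l_j\le l\max_jx_j<l^2$, so $c<0$ on $K$ and all four theorems apply. The threshold that balances coverage is of order $n^{8/13}$, whereas the one that minimizes width is of order $n^{2/3}$.

For an elliptical model with $n=1000$ and $\alpha=0.9$, Peng and Qi [18] reported coverage $0.958$, $0.928$, $0.886$ and $0.864$ at $m=50$, $100$, $150$ and $200$. This is the sign pattern in (2.8). We report no new simulations, and the constants in the two rules have not been tuned for finite samples.

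## 4. Proofs

Put $\varepsilon=m^{-1/2}$ and $t_n=m/n$. An event is *negligible* if its probability is $O(m^{-q})$ for every $q$. We write $U\prec u$, or $U=O_\prec(u)$, if $\{|U|>m^\theta u\}$ is negligible for every $\theta>0$. Thus $\log n\prec1$. For the Gaussian functionals below, whose moments grow at most polynomially in $m$, this is equivalent to $(E|U|^q)^{1/q}=O(m^\theta u)$ for all $q,\theta$. It therefore passes to conditional expectations.

We often use the following consequence of Dudley's bound and Gaussian concentration. Suppose that a centred Gaussian process on a bounded Euclidean set is uniformly Hölder in $L^2$ and has standard deviations at most $u$, a power of $m$. Then its supremum is $\prec u$. In particular, the oscillations of $W$, $\xi$ and $B$ over distances $\prec u$ are $\prec\sqrt u$.

*A white noise representation.* Choose $0<a<b$ with $K\subset(a,b)^d$, and put $Z_{ij}=\{1-F_j(X_{ij})\}/t_n$. Collapse values below $a$ to $0$ and values from $b$ upwards to $\infty$. Let

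$$\mathcal E=(\{0\}\cup[a,b)\cup\{\infty\})^d\setminus\{(\infty,\dots,\infty)\}.$$

Let $\mu_n$ be $t_n^{-1}$ times the law of the collapsed vector, restricted to $\mathcal E$, and let $\mu$ be its limit. For $x\in(\{0\}\cup[a,b])^d$ put $e_x(z)=I(z_j<x_j\text{ for some }j)$. Then $\mu_n(e_x)=L_{t_n}(x)$ and $\mu(e_x)=l(x)$.

Let $\nu$ be the product measure whose factors are Lebesgue measure on $[a,b)$ plus unit masses at $0$ and $\infty$. Write $\lambda_n$ and $\lambda$ for the $\nu$-densities of $\mu_n$ and $\mu$. By inclusion–exclusion, on each of the $3^d-1$ pieces of $\mathcal E$ they are signed sums of mixed derivatives of $L_{t_n}$ and $l$ on faces. Hence $\lambda$ is bounded and Lipschitz on each piece. It is bounded below, since it dominates an integral of the positive density in (2.1). By (2.2),

$$(\lambda_n/\lambda-1)/A(t_n)\to\varsigma\quad\text{uniformly},\tag{4.1}$$

for a bounded function $\varsigma$. Under $\mu$ the coordinate $z_j$ has density one on $[a,b)$, and

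$$l_j(x)=\mu(z_k\ge x_k\text{ for all }k\ne j\mid z_j=x_j)\in(0,1).\tag{4.2}$$

With $\mathbb W$ a white noise (isonormal process) on $L^2(\mu)$, we realize

$$W(x)=\mathbb W(e_x),\qquad B(x)=\mathbb W(f_x),\qquad f_x=e_x-\sum_jl_j(x)I(z_j<x_j).$$

Shifted arguments of $B$ are projected back to $[a,b]^d$ on the negligible event that they leave it.

Let $\mathcal A_j\subset L^2(\mu)$ consist of the functions of $z_j$ that vanish at $\infty$, and let $\mathcal A=\sum_j\mathcal A_j$. Given a Lipschitz function $\phi$ on $[a,b]$, let $\phi^\sharp$ equal $\phi(a)$ at $0$, $\phi'$ on $[a,b)$, and $-\phi(b)$ at $\infty$. Put

$$\psi_{j,\phi}(z)=\lambda(z)^{-1}\phi^\sharp(z_j)\prod_{k\ne j}\{I(z_k=\infty)-I(z_k=0)\}.$$

Each one-dimensional factor has integral zero, and $e_x=1-\prod_kI(z_k\ge x_k)$. Therefore

$$\psi_{j,\phi}\perp\mathcal A,\qquad\langle\psi_{j,\phi},f_x\rangle=\phi(x_j),\qquad\mu(\psi_{j,\phi}^2)\le C\Big\{\phi(a)^2+\phi(b)^2+\int\phi'^2\Big\}.\tag{4.3}$$

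*The constants.* By (4.3), distinct points of $K$ have distinct $f_x$. So $\pm B\circ\varphi$ have almost surely unique maximizers $s_\pm$ [16, Lemma 2.6]. Put

$$\zeta=\mathbb W(\psi_{1,1})/\mu(\psi_{1,1}^2),\qquad X=B\circ\varphi-\zeta,\qquad M_\pm=\max(\pm X).$$

Again by (4.3), $\zeta$ is independent of $(X,\xi)$. Since $\|B\|=\max(M_++\zeta,M_--\zeta)$, the point $s^*$ is unique, and

$$G(v)=E\Psi_v(M_+,M_-),\qquad\Psi_v(x,y)=P(y-v\le\zeta\le v-x).$$

Let $p_\zeta$ be the density of $\zeta$, and put $\omega_\pm=p_\zeta(v-M_\pm)I(M_++M_-<2v)$. Integrating out $\zeta$ gives

$$G'(v)=\sum_\pm E\omega_\pm,\qquad\kappa(v)=\sum_\pm E\big\{\omega_\pm\Lambda\big(s_\pm,\xi(\varphi(s_\pm))\big)\big\}.\tag{4.4}$$

The range $M_++M_-$ is a seminorm of $B$. Its distribution function is therefore positive and log-concave on $(0,\infty)$, and so locally Lipschitz there. Together with Lemma 4.3(i) below, this shows that $G'$ and $\kappa$ are continuous and that $G'>0$. By Euler's identity $\mathbb W(1)$ is independent of $B$, while it is correlated with every $W_j(x_j)$. Thus $\xi(\varphi(s_\pm))\ne0$ almost surely, and $\kappa>0$.

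The proof of Theorem 2.1 rests on three lemmas, whose proofs are postponed to the Appendix. Primes denote objects built from a second white noise $\mathbb W'$.

**Lemma 4.1.** *Assume (2.1), (2.2), the first two parts of (2.3), and $\sqrt mA(t_n)\le\log^2n$. One can construct $\mathbb W$, $\mathbb W'$ and a $\sigma$-field $\mathcal D$ containing the data and $\mathbb W$, such that $\mathbb W'$ is independent of $\mathcal D$, the bootstrap sample has law $P^*$ given $\mathcal D$, and the following holds. For some $\theta_1>0$, uniformly on $K$,*

$$\sqrt m(\hat l_{n,m}-l)(x)=B(x)+b_n(x)+O_\prec(\varepsilon^{1/2+\theta_1}),\qquad b_n=\sqrt m(L_{t_n}-l),\tag{4.5}$$

$$\sqrt m(\hat l^*_{n,m}-\hat l_{n,m})(x)=B'(x)+B(x-\varepsilon\xi'(x))-B(x)+O_\prec(\varepsilon^{1/2+\theta_1}).\tag{4.6}$$

**Lemma 4.2.** *Let $0<u,y\le1/2$. With probability at least $1-Cu\{y^{-1}\log(1/y)\}^{1/2}$, every $s$ with $X(s)>M_+-u$ lies within distance $y$ of $s_+$.*

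We shall work with the scales

$$\delta=1/\lceil\varepsilon^{-0.7}\rceil,\qquad D=\lceil\varepsilon^{-0.02}\rceil\delta,\qquad w=\varepsilon^{0.98},\qquad N=\varepsilon^{-0.0001}.$$

**Lemma 4.3.** *(i) The function $\Lambda_0$ is finite and continuous, even in each $h_j$, and positive for $h\ne0$. Also $\Lambda_0(\sigma,uh)=\sqrt u\,\Lambda_0(\sigma,h)$ for $u>0$.*

*(ii) Let the $\sigma_j$ lie in a fixed compact subset of $(0,\infty)$, and let $|h_j|\le N$. Let $J$ be an interval made of at most $2D/\delta$ subintervals of length $\delta$. Let $Y$ be a Brownian motion on $J$ with variance parameter $|\sigma|^2$, pinned at the ends of these subintervals, with successive pinned values differing by at most $N\sqrt\delta$. Let $\tau$ be its maximizer. With the $\beta_j$ independent of $Y$, put*

$$\eta(s)=\sum_j\sigma_j\{\beta_j(s+\varepsilon h_j)-\beta_j(s)\},\qquad\Gamma=\max_{s\in J,\ |s-\tau|\le w}\{Y(s)-Y(\tau)+\eta(s)\}.$$

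*Then $E(\Gamma\mid\beta)=\sqrt\varepsilon\,\Lambda_0(\sigma,h)+O_\prec(\varepsilon^{0.501})$, uniformly in all these parameters.*

**Proof of Theorem 2.1.** In this proof $X$, $M_\pm$ and $s_\pm$ are built from $\mathbb W'$. Put

$$\eta(s)=B\big(\varphi(s)-\varepsilon\xi'(\varphi(s))\big)-B(\varphi(s)),\qquad\Gamma_\pm=\max\{\pm(X+\eta)\}-M_\pm.$$

Then $|\Gamma_\pm|\le\sup|\eta|\prec\sqrt\varepsilon$. Since $G$ is Lipschitz and $\kappa$ is continuous, (4.6) allows us to replace $P^*(T_n^*\le v)$ by

$$G_n(v)=P(\sup|X+\zeta'+\eta|\le v\mid\mathcal D)=E\{\Psi_v(M_++\Gamma_+,M_-+\Gamma_-)\mid\mathcal D\}.$$

*Step 1. A coarse version of $\mathbb W'$.* On the $j$th axis replace Lebesgue measure by a measure with positive Lipschitz density that gives mass $|s-s'|$ to the interval between $\varphi_j(s)$ and $\varphi_j(s')$, for $s,s'$ near $[0,1]$. Call the new product measure $\tilde\nu$, and put $\tilde\lambda=d\mu/d\tilde\nu$. Then $\mathbb V(f)=\mathbb W(f\tilde\lambda^{-1/2})$ and its analogue $\mathbb V'$ are white noises on $L^2(\tilde\nu)$.

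Partition the $j$th axis into $\{0\}$, $\{\infty\}$ and intervals of length $O(\delta)$, whose endpoints near $\varphi_j([0,1])$ are exactly the $\varphi_j(k\delta)$, $k\in\mathbf Z$. Products of these sets are called cells. Let $\mathcal C$ be generated by the values of $\mathbb V'$ on cells. At points of the grid $\delta\mathbf Z^r\cap[0,1]^r$, let $\bar X$ and $\bar\xi$ be the conditional expectations of $X$ and $\xi'\circ\varphi$ given $\mathcal C$. They differ from $X$ and $\xi'\circ\varphi$ by $O_\prec(\delta)$, since the corresponding kernels are constant on cells up to $O(\delta)$.

Let $\bar M_\pm$ be the maximum of $\pm\bar X$ on the grid, attained at $\bar s_\pm$. Then

$$|M_\pm-\bar M_\pm|+|M_\pm\mp X(\bar s_\pm)|\prec\sqrt\delta.\tag{4.7}$$

Define $\bar\omega_\pm$ like $\omega_\pm$, with $\bar M_\pm$ in place of $M_\pm$. The function $\Psi_v$ is Lipschitz, and has bounded second derivatives off the line $x+y=2v$. The event $|M_++M_--2v|\le\varepsilon^{0.3}$ is independent of $\mathcal D$ and has probability $O(\varepsilon^{0.3})$. Use Taylor's formula outside this event and the Cauchy–Schwarz inequality on it. Uniformly in $v\in V$, we get

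$$G_n(v)=G(v)-\sum_\pm E(\bar\omega_\pm\Gamma_\pm\mid\mathcal D)+O_\prec(\varepsilon^{0.65}).\tag{4.8}$$

*Step 2. Local additivity.* Fix a grid point $s^0$. Put $x^0=\varphi(s^0)$, and let $U_j$ be the interval between the points $\varphi_j(s^0_{i(j)}\pm2D)$. For $z_{-j}=(z_k)_{k\ne j}$ define

$$g_j(z_{-j})=\{I(z_k\ge x_k^0\text{ for all }k\ne j)-l_j(x^0)\}\,\tilde\lambda(x_j^0,[z_{-j}])^{1/2}\prod_{k\ne j}I(z_k\notin U_k),$$

where $[\cdot]$ rounds down to the partition. By (4.2), the $L^2$ norm $\tilde\sigma_j$ of $g_j$ equals $\sigma_j+O(D)$, with $\sigma_j$ given by (2.5) at $s^0$. The processes

$$\beta_j(s)=\tilde\sigma_j^{-1}\,\mathbb V\big(g_j\{I(z_j<\varphi_j(s))-I(z_j<x_j^0)\}\big),\qquad|s-s^0_{i(j)}|\le2D,$$

are standard Brownian motions. They are independent because their kernels have disjoint supports.

Define $\beta_j'$ in the same way from $\mathbb V'$. Its values at multiples of $\delta$ are $\mathcal C$-measurable. Its deviation from the linear interpolation of these values has a kernel orthogonal to every cell, and so is independent of $\mathcal C$.

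Let $J_i=[s_i^0-D,s_i^0+D]\cap[0,1]$. Uniformly in $s^0$ and $s\in\prod_iJ_i$,

$$X(s)-X(s^0)=\sum_iY_i(s_i)+O_\prec(D),\qquad Y_i=\sum_{j\in S_i}\sigma_j\beta_j'.\tag{4.9}$$

Indeed, the kernel of the error has norm $O(D)$. The coefficients $l_j$ vary by $O(D)$. The set where two coordinates lie in their intervals $U_j$ has measure $O(D^2)$. Where only $z_j$ does so,

$$e_x-e_{x^0}=I(z_k\ge x^0_k\text{ for all }k\ne j)\{I(z_j<x_j)-I(z_j<x_j^0)\},$$

and freezing $\tilde\lambda$ or replacing $\tilde\sigma_j$ by $\sigma_j$ costs a relative error $O(D)$.

The same expansion holds for $B$ on $\prod_jU_j$, with $\beta_j$ in place of $\beta_j'$. Put $h_j=-\bar\xi_j(s^0)/\dot\varphi_j(s^0_{i(j)})$. For $j\in S_i$ and $s_i\in J_i$,

$$\varphi_j(s_i)-\varepsilon W_j'(\varphi_j(s_i))=\varphi_j(s_i+\varepsilon h_j)+O_\prec(\varepsilon\sqrt D).$$

Since $D+\varepsilon^{1/2}D^{1/4}=O(\varepsilon^{0.67})$, it follows that

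$$\eta(s)=\sum_i\eta_i(s_i)+O_\prec(\varepsilon^{0.67}),\qquad\eta_i(u)=\sum_{j\in S_i}\sigma_j\{\beta_j(u+\varepsilon h_j)-\beta_j(u)\}.\tag{4.10}$$

*Step 3. Separation of the maximum.* Now take $s^0=\bar s_+$, which is $\mathcal C$-measurable. Let $\tau_i$ and $\Gamma_i$ be the quantities of Lemma 4.3(ii) for $(Y_i,\eta_i,J_i)$. By Lemma 4.2 there is an event $\Omega\in\sigma(\mathbb W')$, with $P(\Omega^c)=O(\varepsilon^{0.009})$, on which

$$X(s)>M_+-N\sqrt\delta\ \Rightarrow\ |s-s_+|\le D/2,\qquad X(s)>M_+-N\sqrt\varepsilon\ \Rightarrow\ |s-s_+|\le w/2.$$

Work on $\Omega$, outside a negligible event. By (4.7), $|s^0-s_+|\le D/2$. By (4.9), the point $(\tau_i)_{i\le r}$ lies within $w/2$ of $s_+$. So does every maximizer of $X+\eta$, because $\sup|\eta|\prec\sqrt\varepsilon$. Hence (4.9) and (4.10) give

$$\Gamma_+=\sum_i\Gamma_i+O_\prec(\varepsilon^{0.67})\quad\text{on }\Omega.$$

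Both $\Gamma_+$ and the $\Gamma_i$ are $\prec\sqrt\varepsilon$. By the Cauchy–Schwarz inequality, $\Omega^c$ therefore contributes $O_\prec(\varepsilon^{0.504})$ to expectations given $\mathcal D$.

*Step 4. Averaging.* Given $\mathcal C$, the hypotheses of Lemma 4.3(ii) hold outside a negligible event, so

$$\sum_iE(\Gamma_i\mid\mathcal C,\mathcal D)=\sqrt\varepsilon\,\Lambda(\bar s_+,\bar\xi(\bar s_+))+O_\prec(\varepsilon^{0.501}).$$

The same argument applies to $(-X,-\eta)$. The weights $\bar\omega_\pm$ are bounded and $\mathcal C$-measurable. Thus (4.8) becomes, uniformly on $V$,

$$G_n(v)=G(v)-\sqrt\varepsilon\,\kappa_n(v)+O_\prec(\varepsilon^{0.501}),\qquad\kappa_n(v)=\sum_\pm E\{\bar\omega_\pm\Lambda(\bar s_\pm,\bar\xi(\bar s_\pm))\}.$$

The function $\kappa_n$ is nonrandom. By (4.7) and the uniqueness of the maximizers, $\bar s_\pm-s_\pm\to0$ in probability. Also $\Lambda$ is continuous, and $\Lambda(s,y)\le C|y|^{1/2}$ provides uniform integrability. By (4.4), $\kappa_n(v_n)\to\kappa(v)$ whenever $v_n\to v>0$. So $\kappa_n\to\kappa$ uniformly on $V$, and the theorem follows. □

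**Proof of Theorem 2.2.** The measures $\mu_n$ and $\mu$ agree on the sets $\{z_j<x_j\}$. Hence $b_n(x)=\langle f_x,\varsigma_n\rangle$ with $\varsigma_n=\sqrt m(\lambda_n/\lambda-1)$, and $c(x)=\langle f_x,\varsigma\rangle$. By the Cameron–Martin formula, symmetry and (4.1), uniformly in $v$,

$$\begin{aligned}P(\|B+b_n\|\le v)&=e^{-\mu(\varsigma_n^2)/2}E\{I(\|B\|\le v)\cosh\mathbb W(\varsigma_n)\}\\&=G(v)-\tfrac12mA^2(t_n)\Big(E\big[I(\|B\|\le v)\{\mu(\varsigma^2)-\mathbb W(\varsigma)^2\}\big]+o(1)\Big).\end{aligned}$$

The same computation with $u\varsigma$ in place of $\varsigma_n$ shows that the last expectation equals $2\gamma(v)$, which is thus continuous. By Anderson's inequality, $P(\|B\|\le v\mid\mathbb W(\varsigma)=y)$ is nonincreasing in $|y|$. If $\|c\|>0$, it tends to zero as $|y|\to\infty$, while its mean is $G(v)>0$. Its covariance with $\mathbb W(\varsigma)^2$ is then strictly negative, so $\gamma(v)>0$.

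Conditioning on $X$ shows that $\|B+b_n\|$ has a density bounded by $2p_\zeta(0)$. Now (2.7) follows from (4.5).

By Theorem 2.1, for each $\theta>0$ and outside a negligible event,

$$\big|v_\alpha^*-v_\alpha-m^{-1/4}\kappa(v_\alpha)/G'(v_\alpha)\big|\le\theta m^{-1/4}.$$

Apply (2.7) at the two nonrandom bounds for $v^*_\alpha$, and let $\theta\downarrow0$. This gives (2.8). It also gives the same expansion for $P(T_n\le v_\alpha^*+y_n)$ whenever $y_n=o(m^{-1/4})$ is nonrandom. □

**Proof of Theorem 2.3.** In this proof we discard events of probability $O(n^{-q})$ for every $q$. For each of the sample sizes $\bar n$ in use and all admissible $k$,

$$\|\hat l_{\bar n,k}-L_{k/\bar n}\|\le\tfrac12k^{-1/2}\log n.\tag{4.11}$$

To see this, let $H$ be the version of the estimator that uses the true margins. Since $|L_t(x)-L_t(y)|\le\sum_j|x_j-y_j|$, the left side is at most $(d+1)\sup_{[0,b]^d}|H-L_{k/\bar n}|$ once this supremum is small. Bernstein's inequality on a grid of mesh $1/k$, together with monotonicity, then gives (4.11).

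Let $k^*$ be the largest $k$ admissible for $n_0$ with $\sup_{t\le k/n_0}\|L_t-l\|\le\frac12k^{-1/2}\log n$. By (2.2), $k^*=n^{2\rho_1+o(1)}$. By (4.11), $\tilde m\ge k^*$, and therefore

$$\|\tilde l-l\|\le a_n:=3(k^*)^{-1/2}\log n=n^{-\rho_1+o(1)}.\tag{4.12}$$

Hence $\hat\pi_i(k)$ lies between the fractions of blocks on which $T_{n_i}\le v_\alpha^*\mp\sqrt k\,a_n$. These are averages of independent indicators. By Hoeffding's inequality they are within $n^{-1/6}\log^2n$ of their means.

For $k\le2m_0(n_i)$ we have $k\le n^{2\rho_0/3+o(1)}$. Since $\rho_0/2<\rho_1$ and $\rho_0<1$, both $\sqrt k\,a_n$ and $n^{-1/6}\log^2n$ are $o(k^{-1/4})$, uniformly in such $k$. The last statement in the proof of Theorem 2.2 holds along every sequence of admissible $k\le2m_0(n_i)$, and hence uniformly over them. With regular variation it gives

$$k^{1/4}\{\hat\pi_i(k)-\alpha\}=\kappa(v_\alpha)\big[1-\{k/m_0(n_i)\}^{5/4+2\rho}\big]+o(1),$$

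with a nonrandom uniform bound on the $o(1)$ term. Thus $\hat m_i/m_0(n_i)\to1$, and

$$\hat m=(1+o(1))\,m_0(n_1)^2/m_0(n_2)=n^{\rho_0+o(1)}.$$

The remaining observations are independent of $\hat m$, so (2.8) applies conditionally on $\hat m$. Both of its error terms are $n^{-\rho_0/4+o(1)}$, which proves the first assertion. If $A(t)/t^\rho$ has a positive finite limit, then so does $m_0(n)/n^{\rho_0}$. In that case $\hat m\sim m_0(n)\sim m_0(n-n_0)$, and the two terms cancel. □

**Proof of Theorem 2.4.** After rescaling $c$, we may take $A(t)=t^\rho$. Let $\bar n$ be one of $n$, $n-n_0$, $n_1$, $n_2$, and let $k=y_n\bar n^{2\rho_1}$ be admissible. Use (4.5) when $\sqrt kA(k/\bar n)\le\log^2\bar n$, and (4.11) otherwise. We find that

$$\bar n^{\rho_1}\|\hat l_{\bar n,k}-l\|\xrightarrow{D}\|y^{-1/2}B+y^\rho c\|\quad\text{if }y_n\to y\in(0,\infty),\tag{4.13}$$

and that the left side tends to infinity in probability if $y_n\to0$ or $y_n\to\infty$.

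The limiting distribution function is continuous, because of $\zeta$. It is log-concave, and so strictly increasing wherever its value lies in $(0,1)$. Its $\alpha$ quantile $q(y)$ is therefore continuous and positive, and $q(y)\to\infty$ at both ends of $(0,\infty)$. Passing to subsequences gives $n^{\rho_1}u_n\to q_*:=\min_yq(y)$. The same holds for the other sample sizes, and with $\alpha+o(1)$ in place of $\alpha$.

By (4.12) and the Dvoretzky–Kiefer–Wolfowitz inequality, the block quantiles lie, up to $a_n=o(n_i^{-\rho_1})$, between true quantiles of levels $\alpha\pm o(1)$, simultaneously in $k$. Hence, in probability,

$$n_i^{\rho_1}\hat u_i\to q_*,\qquad q(\hat k_1n_1^{-2\rho_1})\to q_*.$$

The definitions of $\hat u$ and $\hat k$ now give $n^{\rho_1}\hat u\to q_*$ and $q(\hat kn^{-2\rho_1})\to q_*$. Finally, condition on the pilot sample and apply (4.13) to the remaining observations. □

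## Appendix

Two auxiliary results are needed for Lemma 4.1. The first is a coordinatewise form of the martingale coupling of Eldan et al. [12], in which we use the embedding of Bass [2].

**Lemma A.1.** *Let $V_1,\dots,V_n$ be independent and identically distributed in $\mathbf R^p$, with $|V_1|\le v$.*

*(i) For $M=\sum_iV_iV_i^{\mathrm T}$ and $q\ge2$,*

$$\big(E\|M^{1/2}-(EM)^{1/2}\|_{\rm op}^q\big)^{1/q}\le C_q\,v\log(2p)\log(2n).$$

*(ii) Suppose that $\log n\prec1$, $p\le n^C$, $v\le(\log n)^C$, and that $V_1$ takes at most $n^C$ values. Then $\sum_iV_i$ can be coupled to a Gaussian vector $S$ with the same mean and covariance so that $\langle e,\sum_iV_i-S\rangle\prec1$ for every fixed unit vector $e$, with bounds depending on neither $e$ nor the law of $V_1$.*

**Proof.** (i) By scaling take $v=1$. Put $\bar M=EM$ and

$$\Delta_y=(\bar M+y)^{-1/2}(M-\bar M)(\bar M+y)^{-1/2},\qquad y>0.$$

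This is a sum of independent centred matrices of norm at most $1/y$, whose total variance has norm at most $y^{-1}\min(1,n/y)$. By the matrix Bernstein inequality [20], for $y\ge1$ the $L^q$ norm of $\|\Delta_y\|_{\rm op}$ is at most $C_q\log(2p)\min(y^{-1/2},\sqrt n/y)$. Moreover,

$$M^{1/2}-\bar M^{1/2}=\frac1\pi\int_0^\infty\sqrt y\,\{(\bar M+y)^{-1}-(M+y)^{-1}\}\,dy,$$

and the expression in braces has norm at most $2y^{-1}\min(1,\|\Delta_y\|_{\rm op})$. Integrating over $(0,1)$, $(1,n)$ and $(n,\infty)$ proves (i).

(ii) Write $V_i=f(\beta_i(1))$, where $f$ is a step function with at most $n^C$ jumps and the $\beta_i$ are independent real Brownian motions. By Itô's formula,

$$V_i-EV_i=\int_0^1u(s,\beta_i(s))\,d\beta_i(s),\qquad u(s,y)=\partial_yEf(y+\beta_1(1-s)),$$

and $|u(s,y)|\le v(1-s)^{-1/2}$. Let $M_s=\sum_iu(s,\beta_i(s))u(s,\beta_i(s))^{\mathrm T}$. On an extended space the centred sum equals $\int_0^1M_s^{1/2}d\mathbf B_s$ for a Brownian motion $\mathbf B$ in $\mathbf R^p$. Put

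$$S=nEV_1+\int_0^1(EM_s)^{1/2}d\mathbf B_s,\qquad s_0=1-\exp(-\log^2n).$$

By (i) and the Burkholder–Davis–Gundy inequality, the part of the error coming from $[0,s_0]$ has $L^q$ norm $O(v\log^3n)$ in direction $e$. Each of the two integrals over $[s_0,1]$ has second moment at most

$$nE|f(\beta_1(1))-f(\beta_1(s_0))|^2=O\big(v^2n^{C+1}\sqrt{1-s_0}\big),$$

which is smaller than every power of $1/n$. □

The second result removes the random time change caused by the ranks.

**Lemma A.2.** *Let $\mathcal F$ be independent of $\mathbb W$, and let $\xi^\circ$ be zero or an $\mathcal F$-measurable copy of $\xi$. For compact $K_1\subset(a,b)^d$ there is a white noise $\tilde{\mathbb W}$, a function of $(\mathbb W,\xi^\circ)$ and independent of $\mathcal F$, such that $\tilde\xi=\xi$ and*

$$\sup_{x\in K_1}|B(x-\varepsilon\xi(x)-\varepsilon\xi^\circ(x))-\tilde B(x)|\prec\varepsilon^{2/3}.$$

**Proof.** Take $g_j\in\mathcal A_j$. Restricting to the set where all coordinates but the $j$th are infinite gives $\mu(g_j^2)\le C\mu((\sum_kg_k)^2)$. So $\mathcal A$ is closed, and the projections $\Pi$ and $\Pi_j$ onto $\mathcal A$ and $\mathcal A_j$ satisfy $\|\Pi f\|_{L^2}\le C\sum_j\|\Pi_jf\|_{L^2}$. By (4.2), for $z_j<\infty$,

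$$\Pi_jf_x(z_j)=1-l_j(z_j\vee x_j,x_{-j})-\sum_{k\ne j}l_k(x)\,\mu(z_k<x_k\mid z_j).$$

This is Lipschitz in $x$, uniformly in $z_j$. Hence $\mathbb W(\Pi f_x)$ changes by $O_\prec(\varepsilon)$ when $x$ moves by $O_\prec(\varepsilon)$. The remaining part of $B$ is $\mathbb W((I-\Pi)e_x)$, which is independent of $(\xi,\mathcal F)$.

Multiply $\varepsilon(\xi_j+\xi_j^\circ)$ by a smooth cutoff that vanishes at $a$ and $b$ and equals one near the $j$th projection of $K_1$. Subtract the product from the identity, and interpolate linearly at a mesh of order $\varepsilon^{2/3}$. Call the result $\Phi_j$, and let it fix $0$ and $\infty$. With $\Phi=(\Phi_j)_{j\le d}$,

$$\varrho:=\max_j\sup|\Phi_j'-1|\prec\varepsilon^{2/3},\qquad\sup_{K_1}|\Phi(x)-x+\varepsilon\xi(x)+\varepsilon\xi^\circ(x)|\prec\varepsilon^{4/3}.$$

So it suffices to approximate $B\circ\Phi$. On the negligible event $\varrho>1/2$, replace $\Phi$ by the identity.

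Condition on $(\xi,\mathcal F)$. The invertible operator $Uf=f\circ\Phi^{-1}$ maps $e_x$ to $e_{\Phi(x)}$ and $\mathcal A$ onto $\mathcal A$. It changes norms by a factor $1+O(\varrho)$, since $\lambda$ is Lipschitz and bounded below. The operator it induces on $L^2(\mu)/\mathcal A\cong\mathcal A^\perp$, namely $\bar U=(I-\Pi)U$, is therefore invertible and changes norms by such a factor too. By polar decomposition there is an orthogonal operator $U_0$ on $\mathcal A^\perp$ with $\|\bar U-U_0\|_{\rm op}\le C\varrho$. Define

$$\tilde{\mathbb W}(f)=\mathbb W(\Pi f)+\mathbb W(U_0(I-\Pi)f).$$

Given $(\xi,\mathcal F)$, the process $\mathbb W\circ U_0$ is a white noise on $\mathcal A^\perp$. Thus $\tilde{\mathbb W}$ is a white noise independent of $\mathcal F$, and $\tilde\xi=\xi$. Finally,

$$B(\Phi(x))-\tilde B(x)=\mathbb W\big((\bar U-U_0)(I-\Pi)e_x\big)+O_\prec(\varepsilon).$$

The first term on the right is conditionally Gaussian, with standard deviation and Hölder constant $O(\varrho)$. Its supremum is $\prec\varepsilon^{2/3}$. □

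**Proof of Lemma 4.1.** Put $H_n(x)=m^{-1}\sum_iI(Z_{ij}<x_j\text{ for some }j)$, and let $H_n^*$ be its bootstrap version. Take $k$ with $m\le2^k<2m$. Consider all product subsets of $\mathcal E$ whose factors are $\{0\}$, $\{\infty\}$, or dyadic subintervals of $[a,b)$ of generation at most $k$. Let $V_i$ be the vector of their indicators at the $i$th collapsed observation. Then $|V_i|^2=O(k^d)$. For $x$ on the dyadic grid, with zero coordinates allowed, $e_x$ is a sum of $O(k^d)$ of these indicators.

Apply Lemma A.1(ii) to $\sum_iV_i$. Given the data, and with independent randomization, apply it again to the bootstrap sum. The second centred Gaussian vector can be written as $\hat M^{1/2}\mathbf N$, where $\hat M=\sum_i(V_i-\bar V)(V_i-\bar V)^{\mathrm T}$ and $\mathbf N$ is standard normal and independent of the first construction.

Replacing $\bar V$ by $EV_1$ changes $\hat M^{1/2}$ by at most $\sqrt n|\bar V-EV_1|\prec1$ in operator norm. By Lemma A.1(i) we may then replace $\hat M^{1/2}\mathbf N$ by $\{n\operatorname{Cov}(V_1)\}^{1/2}\mathbf N$, at a cost $O_\prec(1)$ in each direction.

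After multiplication by $\varepsilon$, both centred Gaussian vectors have covariance $\mu_n(fg)-t_n\mu_n(f)\mu_n(g)$. This is the covariance of $\mathbb W(f\sqrt{\lambda_n/\lambda})-\chi\mu_n(f)$ for a suitably correlated $\chi\sim N(0,t_n)$, by the usual representation of a bridge. Also $\lambda_n/\lambda-1\prec\varepsilon$. Let $\mathcal D$ be generated by the data and $(\mathbb W,\chi)$. A union bound on the grid, and monotonicity between grid points, give uniformly on $(\{0\}\cup[a,b])^d$

$$\begin{aligned}H_n&=(1-\varepsilon\chi)L_{t_n}+\varepsilon W+O_\prec(\varepsilon^2),\\H_n^*&=(1-\varepsilon\chi-\varepsilon\chi')L_{t_n}+\varepsilon(W+W')+O_\prec(\varepsilon^2).\end{aligned}\tag{A.1}$$

We have $\hat l_{n,m}(x)=H_n(Q)$, where $x_j$ lies between the left and right limits of the $j$th margin of $H_n$ at $Q_j$. By (A.1),

$$x=(1-\varepsilon\chi)Q+\varepsilon\xi(Q)+O_\prec(\varepsilon^2).$$

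Taylor's formula at $Q$ and Euler's identity yield

$$l(x)=(1-\varepsilon\chi)l(Q)+\varepsilon\sum_jl_j(Q)W_j(Q_j)+O_\prec(\varepsilon^2).$$

Since $L_{t_n}-l$ and its gradient are $\prec\varepsilon$, subtraction from (A.1) gives

$$\sqrt m(\hat l_{n,m}-l)(x)=B(Q)+b_n(x)+O_\prec(\varepsilon),\qquad Q=x-\varepsilon\xi(x)+O_\prec(\varepsilon^{3/2}+\varepsilon\sqrt{t_n}).$$

The same formulas hold for $\hat l_{n,m}^*$, with $B+B'$ and $\xi+\xi'$ in place of $B$ and $\xi$. By regular variation $t_n^{\rho+1}\le A(t_n)\prec\varepsilon$ for large $n$. Put $\theta_1=\min\{1/6,1/(4\rho+4)\}$. Up to $O_\prec(\varepsilon^{1/2+\theta_1})$, the processes $\sqrt m(\hat l_{n,m}-l)$ and $\sqrt m(\hat l^*_{n,m}-l)$ therefore equal

$$B(x-\varepsilon\xi(x))+b_n(x)\qquad\text{and}\qquad(B+B')(x-\varepsilon\xi(x)-\varepsilon\xi'(x))+b_n(x).$$

Apply Lemma A.2, on a neighbourhood of $K$, to $\mathbb W$ with $\xi^\circ=0$. Apply it also to $\mathbb W'$ with $\mathcal F=\mathcal D$ and $\xi^\circ=\xi$. For $y=x-\varepsilon\xi'(x)$ we have

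$$x-\varepsilon\xi(x)-\varepsilon\xi'(x)=y-\varepsilon\xi(y)+O_\prec(\varepsilon^{3/2}).$$

So the two processes are $\tilde B(x)+b_n(x)$ and $\tilde B(y)+\tilde B'(x)+b_n(x)$, to the same accuracy. Dropping the tildes gives (4.5) and (4.6). □

**Proof of Lemma 4.2.** Fix $j$, and cut $[a,b)$ into half-open intervals $J_k$ whose length is a small multiple of $y$. Let $\phi_k$ be the trapezoidal function that equals one on $J_k$ and vanishes outside $J_k$ and its two neighbours. By (4.3), $\psi_k=\psi_{j,\phi_k}$ satisfies $\mu(\psi_k^2)\le C/y$.

Let $\Omega_k$ be the set of continuous functions on $K$ that have a unique maximizer, with $j$th coordinate in $J_k$. If $B-u\phi_k\in\Omega_k$, then $B\in\Omega_k$, and $B\le\max_KB-u$ wherever $\phi_k(x_j)=0$. In particular these events are disjoint. By the Cameron–Martin formula, their union has probability

$$\sum_kE\big[I(B\in\Omega_k)e^{-u\mathbb W(\psi_k)-u^2\mu(\psi_k^2)/2}\big]\ge1-uE\max_k\mathbb W(\psi_k)-Cu^2/y.$$

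The expected maximum is at most $C\{y^{-1}\log(1/y)\}^{1/2}$, and we may assume $u^2\le y$. Intersect over $j$ and use that $\varphi^{-1}$ is Lipschitz. □

**Proof of Lemma 4.3.** (i) Scaling and evenness follow from those of the processes involved, so let $|h_j|\le1$. The variable

$$\Theta=\sum_j\sup_{u\in\mathbf R,\ |y|\le1}\frac{|\beta_j(u+y)-\beta_j(u)|}{\log(e+|u|)}$$

has all moments. Put $u^*=\sup\{|u|:R(u)\le2\Theta\log(e+|u|)\}$. By Pitman's theorem $\inf_{u\ge y}R(u)$ has the law of $|N(0,y)|$. Summing over dyadic ranges of $u$ gives

$$P(u^*>y)\le Cy^{-1/3},\qquad y\ge1.\tag{A.2}$$

The supremum defining $\Lambda_0$ is attained in $[-u^*,u^*]$. It is bounded in absolute value by $|\sigma|\Theta\log(e+u^*)$, which has all moments. This gives finiteness and, by dominated convergence, continuity. The value at $u=0$ has mean zero, and for $h\ne0$ it is exceeded with positive probability. So $\Lambda_0>0$.

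(ii) Put $\delta_1=\varepsilon^{0.06}\delta$, which is much larger than $w$. We first show that, for every interval $J'$ of length at most $\delta_1$,

$$P(\tau\in J')\le C\varepsilon^{0.03}N^2.\tag{A.3}$$

We may assume that $J'$ lies in one subinterval. Fix $s_0\in J'$. Outside a negligible event, $Y$ oscillates by at most $z=2N\sqrt{\delta_1}$ on $J'$ and by at most $2N\sqrt\delta$ on the subinterval. Then $\tau\in J'$ forces $\max Y\le Y(s_0)+z$.

Given $Y(s_0)$, the longer side of the subinterval carries a Brownian bridge of length $T\ge\delta/2$, running from $Y(s_0)$ to $Y(s_0)+y$, say. It stays below $Y(s_0)+z$ with probability

$$1-\exp\{-2z(z-y)_+/(|\sigma|^2T)\}\le Cz(z+|y|)/\delta.$$

This proves (A.3). In particular, $\tau$ is at distance at least $\delta_1$ from all pinning points, except with probability $O(\varepsilon^{0.01}N^2)$.

We now use the decomposition of a Brownian bridge at its maximum, due to Williams and Denisov; see [1]. Given the time and height of the maximum, the two pieces of the path, measured downwards from the maximum and divided by $|\sigma|$, are independent three-dimensional Bessel bridges started at zero. This remains true in the subinterval containing $\tau$, because the bridges are independent and that subinterval is determined by their maxima.

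A Bessel bridge from $0$ to $y$ in time $T$ can be written as $|\mathbf B(u)+(u/T)\{(y,0,0)-\mathbf B(T)\}|$, with $\mathbf B$ a Brownian motion in $\mathbf R^3$. It differs from $|\mathbf B(u)|$ by at most $(u/T)(y+|\mathbf B(T)|)$. We can thus construct $R$, independent of $(\tau,\beta)$, such that

$$\sup_{|u|\le w}\big|Y(\tau)-Y(\tau+u)-|\sigma|R(u)\big|\le CwN\sqrt\delta/\delta_1=O(\varepsilon^{0.57}N),$$

outside an event independent of $\beta$ with probability $O(\varepsilon^{0.01}N^2)$. Since $\sup|\eta|\prec\sqrt{\varepsilon N}$ on a neighbourhood of $J$, we obtain

$$E(\Gamma\mid\beta)=\int\Xi(s)\,P(\tau\in ds)+O_\prec(\varepsilon^{0.509}),\qquad\Xi(s)=E\Big[\max_{|u|\le w}\{\eta(s+u)-|\sigma|R(u)\}\,\Big|\,\beta\Big].$$

The process $\Xi$ is stationary, with range of dependence at most $3w$. Rescale time by $\varepsilon N$ and use the bounds from part (i). They show that all $L^q$ norms of $\Xi(s)$ are $O(\sqrt{\varepsilon N})$. By (A.2) and the Cauchy–Schwarz inequality,

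$$E\Xi(s)=\sqrt\varepsilon\,\Lambda_0(\sigma,h)+O\big(\sqrt{\varepsilon N}\,(\varepsilon N/w)^{1/6}\big)=\sqrt\varepsilon\,\Lambda_0(\sigma,h)+O(\varepsilon^{0.503}).$$

Finally, cut $J$ into blocks of length $\delta_1$, and let $\pi_k$ be the probability that $\tau$ falls in the $k$th block. The integrals over the even blocks are independent, and so are those over the odd blocks. By the Marcinkiewicz–Zygmund inequality and (A.3), the $L^q$ norm of $\int(\Xi-E\Xi)\,P(\tau\in ds)$ is at most

$$C_q\sqrt{\varepsilon N}\Big(\sum_k\pi_k^2\Big)^{1/2}\le C_q\sqrt{\varepsilon N}\,\big(\max_k\pi_k\big)^{1/2}=O(\varepsilon^{0.514}).$$

The last three displays prove (ii). □
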